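# The Exact Price of Reward-Free Learning and Model Estimation: Sharp Exponents from PAC and Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Mei and Bai (2022) order several learning goals in reinforcement learning (RL): PAC learning is no harder than reward-free learning, which is no harder than all-policy model estimation. Under a structural condition, they obtain the same $1/\varepsilon^2$ rate for all three. We determine how much of this survives if one assumes only that each reward, known in advance, can be learned by its own algorithm.

For a finite class $\mathcal P$ of transition models, a PAC guarantee of $d/\varepsilon^2$ for every reward leads to a worst-case cost of $d\log|\mathcal P|/\varepsilon^{4}$ for reward-free learning and model estimation. A regret guarantee of $\sqrt{dT}$ for every reward leads to $d\log|\mathcal P|/\varepsilon^{8/3}$. Both rates are tight up to logarithmic factors and a polynomial in the horizon. We also find the sharp exponent for every slower polynomial guarantee, with a change of regime at $T^{2/3}$ regret. These results allow rewards to depend on the transition $(s,a,s')$. If only state-action rewards are assumed learnable, the gap is exponential.

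## 1 Introduction

An agent that knows its reward can ignore the parts of the environment that do not affect it. A reward-free agent must collect one dataset that serves every reward, and a model estimator must predict the outcome of every policy. It is natural to ask how much more these goals cost.

Chen, Mei and Bai (2022), henceforth CMB, study all of them through generalized Decision-Estimation Coefficients (DECs). Their Figure 1 places the coefficient for PAC learning below the one for reward-free learning, and that one below the coefficient for model estimation. For classes with a *strong decouplable representation*, they bound all three sample complexities by $\widetilde O(d\log|\mathcal P|/\varepsilon^2)$, where $d$ measures the complexity of the representation. The three bounds agree in every row of their Table 2.

This leaves open whether the structural condition is needed for the rates to agree. The weakest possible replacement is that each individual reward is learnable. We identify the best rates that follow from this assumption.

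| Guarantee for every known reward | Worst-case cost of reward-free learning and model estimation |
|---|---|
| PAC sample complexity $d/\varepsilon^2$ | $d\log\lvert\mathcal P\rvert\,/\,\varepsilon^{4}$ |
| Regret $\sqrt{dT}$ | $d\log\lvert\mathcal P\rvert\,/\,\varepsilon^{8/3}$ |
| PAC sample complexity $d/\varepsilon^q$, $q\ge2$ | $d\log\lvert\mathcal P\rvert\,/\,\varepsilon^{q+2}$ |
| Regret $d^{1/q}T^{1-1/q}$, $q\ge 2$ | $d\log\lvert\mathcal P\rvert\,/\,\varepsilon^{\min\{4q/3,\ q+1\}}$ |

*Table 1. Each entry is both an upper and a lower bound, up to logarithmic factors and a polynomial in the horizon (Corollary 3).*

We prove the following.

- **A separating example (Section 3).** One family of two-step MDPs attains every entry of Table 1, jointly in $d$, $\log|\mathcal P|$ and $\varepsilon$. In particular, CMB's $1/\varepsilon^2$ rates do not extend to classes in which every reward admits $\widetilde O(\sqrt T)$ regret.
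- **A matching lower bound for every class (Section 4).** From any class that is hard to estimate, we construct a single reward that is hard to learn. The bound does not depend on the number of states, and it shows that our example is extremal.
- **An exponential gap for state-action rewards (Section 5).** There is a class with horizon $H$ and $\log|\mathcal P|\le H$ in which every state-action reward admits regret $6\sqrt T$, while reward-free learning of the same rewards takes $2^{H-3}$ episodes.

### 1.1 Related work

**Reward-free versus reward-aware RL.** In tabular MDPs, reward-free learning costs an additional factor of the number of states (Jin et al., 2020). Ridel and Cohen (2026) and Chen and Zhang (2026) give recent tabular refinements. In linear MDPs, the two problems have the same rate up to horizon factors (Wagenmaker et al., 2022). J. Chen et al. (2022) give sufficient conditions under general function approximation. The accuracy exponent is two in all of these results.

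Wang et al. (2020) prove an exponential separation for deterministic systems with a linear optimal $Q$-function. That assumption ties the reward to the dynamics, whereas we fix the transition class and let the reward be arbitrary.

**Recovering models from tasks.** Richens et al. (2025) extract a transition model from a competent goal-conditioned policy. Batra (2026) studies when the optimal actions for all rewards identify a transition kernel, and distinguishes state-action rewards from transition-dependent ones. These works concern recovery from optimal behavior, rather than the number of episodes needed. Testing a model with a function of $(s,a,s')$ also underlies the witness rank of Sun et al. (2019).

**Lower bound techniques.** Our reference-model arguments follow the DEC method of Foster et al. (2021, 2023), with the stopping and quantile refinements of Glasgow and Rakhlin (2023) and F. Chen et al. (2024). That method starts from a given reward, and our main task is to construct the reward. We use truncated random sums to make one bounded function correlate with many directions, an idea from de Leeuw, Katznelson and Kahane (1977). Our example combines revealing actions, as in Section 3.1 of CMB, with the Parseval argument for parities from statistical query learning (Blum et al., 1994).

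## 2 Preliminaries

**Transition models.** Fix a finite state space $\mathcal S$, an action space $\mathcal A$ of size $A\ge2$, a horizon $H$ and an initial state $s_1$. A model $P$ assigns a next-state law $P_x$ to each triple $x=(h,s,a)$. An episode produces $o=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and we write $x_h=(h,s_h,a_h)$.

Let $\Pi$ be the finite set of deterministic history-dependent policies. We write $P(\pi)$ for the law of $o$, and $\rho^{P,\pi}(x)$ for the probability of visiting $x$. The true model lies in a known finite class $\mathcal P$.

**Rewards.** A *reward* is a function $R(o)=\sum_h r(x_h,s_{h+1})$ with $r\ge0$ and $R\le1$. It is a *state-action reward* if $R(o)=\sum_h r(x_h)+r'(s_{H+1})$ with $r,r'\ge0$. Let $f^{P,R}(\pi)=\mathbb E_{o\sim P(\pi)}R(o)$. For $p\in\Delta(\Pi)$, define
$$\mathbf{SubOpt}_{P,R}(p)=\max_\pi f^{P,R}(\pi)-\mathbb E_{\pi\sim p}f^{P,R}(\pi).$$
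Regret is the sum of the suboptimalities of the executed policies.

**Divergences.** We use total variation $D_{\rm TV}$, the squared Hellinger distance $D_{\rm H}^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$, and the metric
$$D^\Pi(P,Q)=\max_\pi D_{\rm TV}(P(\pi),Q(\pi)).$$

**Learning goals.** Each quantity below is the least number of episodes $T$ for which the stated guarantee can be achieved under all $P\in\mathcal P$.

- $T_{\rm pac}(\varepsilon)$: for every reward $R$, some algorithm that knows $R$ outputs $p$ with $\mathbf{SubOpt}_{P,R}(p)\le\varepsilon$, with probability at least $3/4$.
- $T_{\rm reg}(\varepsilon)$: for every reward $R$, some algorithm that knows $R$ has expected regret at most $\varepsilon T$. Here $T\ge1$.
- $T_{\rm rf}(\varepsilon)$: one algorithm outputs a map $R\mapsto p(R)$ with $\sup_R\mathbf{SubOpt}_{P,R}(p(R))\le\varepsilon$, with probability at least $3/4$.
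- $T_{\rm me}(\varepsilon)$: one algorithm outputs $\widehat P\in\mathcal P$ with $D^\Pi(P,\widehat P)\le\varepsilon$, with probability at least $3/4$.

Planning in the estimated model gives the counterpart of CMB's ordering:
$$T_{\rm pac}(\varepsilon)\le T_{\rm rf}(\varepsilon)\le T_{\rm me}(\varepsilon/2).\tag{1}$$
Regret $d^{1/q}T^{1-1/q}$ corresponds to $T_{\rm reg}(\varepsilon)\le\lceil d\varepsilon^{-q}\rceil$. Throughout, $C$ is an absolute constant that may change between occurrences.

## 3 Separating known rewards from reward-free learning

**Construction.** Fix integers $n,k\ge2$ and $K\ge20\log_2(nk^2)$, and put $\eta=1/k$. The horizon is two and the action space is $[n]\times[k^2]$, so $A=n/\eta^2$.

Let $V=\mathbb F_2^K$ and $\chi_v(y)=(-1)^{\langle v,y\rangle}$. Partition $V\setminus\{0\}$ into blocks $(V_a)_{a\in\mathcal A}$, each of size at least $2^{K/2}$. Write $a(v)=(i(v),j(v))$ for the index of the block containing $v$.

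The first transition is the same for all actions and models:

- With probability $1/2$, it leads to a state $\bot$.
- With probability $1/A$, it leads to a state $\star$.
- Otherwise, it leads to a random set $z\subseteq\mathcal A$ that contains each action independently with probability $\eta^2$.

The final state $s_3$ lies in $V$. Under the model $P_0$, it is always uniform. Under $P_v$, for $v\ne0$, its density with respect to the uniform law is
$$\begin{cases}1+\eta\chi_v&\text{if }s_2=\bot\text{ and }a_2=(i(v),1),\\ 1+\chi_v&\text{if }s_2=\star,\text{ or if }s_2=z\ni a(v)\text{ and }a_2=a(v),\\ 1&\text{otherwise.}\end{cases}$$
The class is $\mathcal P=\{P_v:v\in V\}$, so $\log_2|\mathcal P|=K$.

**Theorem 1 (Separation).** *This class satisfies*
$$T_{\rm rf}(\eta/40)\ge\frac{Kn}{50\eta^2},$$
*even if the reward-free guarantee is required only for state-action rewards. For $\alpha\ge2\eta$, we have $T_{\rm pac}(\alpha)=0$ and $T_{\rm reg}(\alpha)=1$. For $0<\alpha<2\eta$,*
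$$T_{\rm pac}(\alpha)\le C\log^2(n/\alpha)\,\frac{n\eta^2+1}{\alpha^2},$$
$$T_{\rm reg}(\alpha)\le C\log^2(n/\alpha)\left(\frac{n\eta^2}{\alpha\max\{\alpha,\eta^{4/3}\}^2}+\frac1{\alpha^2}\right).$$

The proof is in Appendix B. By Parseval's identity, a fixed reward makes only $O(n\eta^2/\alpha^2)$ models relevant at accuracy $\alpha$. The states $z$ let the learner test about one of these per episode. A reward-free learner has no such shortlist.

**Origin of the exponent $4/3$.** The reward for one action at $\bot$ can favor $M$ orthogonal models, each by about $\eta/\sqrt M$. Ruling out all $nM$ candidates can cost regret of order $nM$. The average regret can therefore stay at $\eta/\sqrt M$ for $nM^{3/2}/\eta$ episodes. This time reaches $n/\eta^2$ at $M=\eta^{-2/3}$, where the average regret is $\eta^{4/3}$.

## 4 A matching lower bound for every transition class

We now show that no class has a substantially larger separation. For $\mathsf G\in\{\rm pac,reg\}$, write $\overline T_{\mathsf G}(\alpha)=T_{\mathsf G}(\alpha)+\alpha^{-2}$.

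**Theorem 2 (Lower bound for the hardest known reward).** *Let $c_H=1/(2000H)$. For every finite class $\mathcal P$ and every $\varepsilon\in(0,1]$,*
$$\min\left\{\frac{\overline T_{\rm pac}(c_H\varepsilon)}{\varepsilon^2},\ \frac{\overline T_{\rm reg}(c_H\varepsilon)}{\varepsilon},\ \overline T_{\rm reg}(c_H\varepsilon^{4/3})\right\}\ \ge\ \frac{T_{\rm me}(\varepsilon)}{CH^9\log(A/\varepsilon)\log(4|\mathcal P|)}.$$

For $n\ge\eta^{-2}$ and $\varepsilon=\eta/80$, the class of Theorem 1 makes all three inequalities tight at once, up to factors polylogarithmic in $n/\eta$. Together, the two theorems give Table 1.

**Corollary 3 (Sharp exponents).** *Fix $q\ge2$, $d\ge1$ and $\mathsf G\in\{\rm pac,reg\}$. Set*
$$q_{\rm pac}=q+2,\qquad q_{\rm reg}=\min\{4q/3,\ q+1\}.$$

1. *If $T_{\mathsf G}(\alpha)\le d\alpha^{-q}\log^2(d/\alpha)$ for all $\alpha\in(0,1/2]$, then for all $\varepsilon\in(0,1]$,*
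$$T_{\rm rf}(2\varepsilon)\le T_{\rm me}(\varepsilon)\le\widetilde O\big(H^{9+q}\,d\log(4|\mathcal P|)\,\varepsilon^{-q_{\mathsf G}}\big).$$
2. *For every $\varepsilon\le1/80$ and every integer $K\ge C_q\log(d/\varepsilon)$, there is a class with $H=2$, $|\mathcal P|=2^K$ and $A\le3d\varepsilon^{-q_{\mathsf G}}$ such that*
$$T_{\mathsf G}(\alpha)\le C_q\,d\alpha^{-q}\log^2(d/\alpha)\ \text{ for all }\alpha\in(0,1/2],\qquad T_{\rm rf}(\varepsilon)\ge dK\varepsilon^{-q_{\mathsf G}}/C_q.$$

*Here $C_q$ depends only on $q$, and $\widetilde O$ hides such constants and powers of $\log(dHA/\varepsilon)$.*

The rest of this section states the three steps behind Theorem 2. Proofs are in Appendix C.

### 4.1 Model estimation via experimental design

**Definition 4 (Design cost).** For a model $\bar P$, not necessarily in $\mathcal P$, let $\mathcal F=\{P\in\mathcal P:D^\Pi(P,\bar P)\ge\varepsilon\}$. Define
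$$\frac1{\tau(\bar P,\varepsilon)}=\max_{p\in\Delta(\Pi)}\min_{P\in\mathcal F}\ \mathbb E_{\pi\sim p}D_{\rm H}^2(P(\pi),\bar P(\pi)),$$
with $\tau(\bar P,\varepsilon)=0$ if $\mathcal F$ is empty. Let $\tau(\varepsilon)=\sup_{\bar P}\tau(\bar P,\varepsilon)$.

This is a constrained analogue of CMB's model-estimation DEC. Their estimation subroutine gives the following bound.

**Proposition 5.** $T_{\rm me}(2\varepsilon)\le32H^2\tau(\varepsilon)\log(4|\mathcal P|)+1$.

### 4.2 Hard families for a single reward

**Definition 6 (Hard family).** An $(\alpha,m)$-*hard family*, with $\alpha,m>0$, consists of a reward $R$, a model $\bar P$ and a distribution $\nu\in\Delta(\mathcal P)$. Writing $u(\pi)=\frac12+\alpha-f^{\bar P,R}(\pi)$, we require:

1. $u(\pi)\ge\alpha$ for all $\pi$;
2. $\max_\pi f^{P,R}(\pi)\ge\frac12+\alpha$ for all $P$ in the support of $\nu$;
3. $\mathbb E_{P\sim\nu}D_{\rm H}^2(P(\pi),\bar P(\pi))\le u(\pi)/m$ for all $\pi$.

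Every model in the family offers a gain of $\alpha$ over the reference. By the third condition, a policy can gather information faster only by giving up reward.

**Proposition 7.** *If an $(\alpha,m)$-hard family exists, then*
$$m\le32\big(T_{\rm pac}(\alpha/2)+\alpha^{-2}\big),\qquad m\le32\alpha\big(T_{\rm reg}(\alpha/8)+\alpha^{-2}\big).$$

The main step builds a hard family from a large design cost. Its parameter $b$ trades the number of models favored by the reward against the gain of each.

**Proposition 8 (One reward for many models).** *Let $\varepsilon\in(0,1]$, $b\in[\varepsilon,\varepsilon^{2/3}]$ and $\kappa=\log(HA^H/\varepsilon^2)$. If $\tau(\bar P,\varepsilon)\ge4H^2/b^2$, then there is an $(\alpha,m)$-hard family with*
$$\alpha=\frac{\varepsilon^2}{96bH},\qquad m\ge\frac{b^2\,\tau(\bar P,\varepsilon)}{C\kappa H^6}.$$

## 5 State-action rewards

A transition-dependent reward can be replaced by its conditional mean, but that mean depends on the unknown model. The next result shows that this distinction matters: Theorem 2 has no polynomial analogue for state-action rewards.

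**Proposition 9 (Exponential separation).** *For every $H\ge2$, there is a class with two actions and $|\mathcal P|=2^{H-1}$ such that:*

1. *For every known state-action reward and every $T$, some algorithm has expected regret at most $6\sqrt T$.*
2. *Reward-free learning of state-action rewards to accuracy $1/20$ requires at least $2^{H-3}$ episodes.*

The proof is in Appendix D.

## 6 Conclusion

We determined the worst-case cost of passing from known rewards to reward-free learning and model estimation. The exponent two obtained by CMB under a strong decouplable representation becomes $8/3$ under a $\sqrt T$ regret guarantee, and $4$ under a $1/\varepsilon^2$ PAC guarantee.

Two questions remain. We have not optimized the dependence on $H$ and $\log A$ in Theorem 2. Also, our example uses exponentially many decision states, and we have not determined the exponents when their number is bounded.

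## Appendix A. Technical tools

We use the standard inequalities $D_{\rm TV}^2\le D_{\rm H}^2\le2D_{\rm TV}$. Since $\mathbb P\le2\mathbb Q+2(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$ pointwise, any $X\in[0,B]$ satisfies
$$\mathbb E_{\mathbb P}X\le2\mathbb E_{\mathbb Q}X+2B\,D_{\rm H}^2(\mathbb P,\mathbb Q).\tag{2}$$

The following chain rule is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma A.1.** *Let $\mathbb P,\mathbb Q$ be laws of a finite-valued sequence $X_1,\dots,X_T$. Let $e_t$ be the squared Hellinger distance between the two conditional laws of $X_t$ given the past. Then $D_{\rm H}^2(\mathbb P,\mathbb Q)\le8\,\mathbb E_{\mathbb Q}\sum_te_t$.*

*Proof.* Work under $\mathbb Q$ and put $B=\mathbb E\sum_te_t$. Let $Y_t$ be the square root of the likelihood ratio of the first $t$ coordinates. Then $\mathbb E[Y_t\mid\text{past}]=Y_{t-1}(1-e_t/2)$.

Let $S$ be the first $t$ with $Y_t>3$, or $T$ if there is none. Telescoping gives $1-\mathbb EY_S\le3B/2$. Since $\mathbb EY_S^2\le1$, it follows that $\mathbb E(Y_S-1)^2\le3B$. Also,
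$$Y_T\ge Y_S-Y_S\mathbf 1\{Y_S>3\}\ge Y_S-\tfrac34(Y_S-1)^2.$$
Hence $D_{\rm H}^2(\mathbb P,\mathbb Q)=2(1-\mathbb EY_T)\le3B+\frac92B$. ∎

**Lemma A.2.** *Fix models $P,Q$ and a policy $\pi$. Put $\delta(x)=D_{\rm TV}(P_x,Q_x)$, $e(x)=D_{\rm H}^2(P_x,Q_x)$, $\omega=\min\{\rho^{P,\pi},\rho^{Q,\pi}\}$ and $D^2=D_{\rm H}^2(P(\pi),Q(\pi))$. Then*
$$\text{(a) }D_{\rm TV}(P(\pi),Q(\pi))\le\sum_x\omega\delta,\qquad\text{(b) }D^2\le4H\sum_x\omega e,\qquad\text{(c) }\sum_x(\rho^{P,\pi}+\rho^{Q,\pi})e\le2HD^2.$$

*Proof.* (a) Couple the transitions maximally until the trajectories separate. They first separate at $x$ with probability at most $\omega(x)\delta(x)$.

(b) Let $\mathsf p,\mathsf q$ be the probabilities of a prefix $o_h=(s_1,a_1,\dots,s_h,a_h)$ under the two models. Telescoping the Hellinger affinities gives
$$D^2=\sum_h\sum_{o_h}\sqrt{\mathsf{pq}}\;e(x_h).$$
By AM-GM,
$$\sqrt{\mathsf{pq}}=\mathsf p\wedge\mathsf q+\sqrt{\mathsf p\wedge\mathsf q}\,|\sqrt{\mathsf p}-\sqrt{\mathsf q}|\le(1+H)(\mathsf p\wedge\mathsf q)+\frac{(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2}{4H}.$$
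The first term contributes at most $(1+H)\sum_x\omega e$. By data processing and $e\le2$, the second contributes at most $D^2/2$. Rearranging proves (b).

(c) For each $h$, data processing gives
$$D^2\ge\sum_{o_h}\big[\mathsf p+\mathsf q-2\sqrt{\mathsf{pq}}\,(1-e(x_h)/2)\big]\ge\tfrac12\sum_{o_h}(\mathsf p+\mathsf q)\,e(x_h).$$
Sum over $h$. ∎

## Appendix B. Proofs for Section 3

### B.1 The reward-free lower bound

For $v\ne0$, consider the state-action reward
$$R_v(o)=\tfrac14(1+\chi_v(s_3))+\tfrac\eta8\,\mathbf 1\{s_2=\bot,\ a_2\ne(i(v),1)\}.$$
At $\bot$, the action $(i(v),1)$ is better than every other action by $\eta/8$ under $P_v$, and worse by $\eta/8$ under $P_0$. Since $\bot$ has probability $1/2$, an $(\eta/40)$-optimal policy distribution makes the wrong choice there with probability at most $2/5$.

Given a successful $T$-episode reward-free algorithm, reject $P_0$ if some $p(R_v)$ chooses $(i(v),1)$ at $\bot$ with probability above $1/2$. This test errs with probability at most $1/4$ under every model. Let $\mathbb P_0$ be the law of the transcript and output under $P_0$, and let $\mathbb P_a$ be its average over $v\in V_a$. Then
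$$D_{\rm TV}(\mathbb P_0,\mathbb P_a)\ge1/2\quad\text{for every }a.\tag{3}$$

Fix $a=(i,j)$. Call an episode *weak* if $(s_2,a_2)=(\bot,(i,1))$. Call it *strong* if $s_2=\star$, or if $s_2=z\ni a$ and $a_2=a$. Models indexed by $V_a$ agree with $P_0$ in all other episodes. Say that a run *overflows* if it has more than $K/(8\eta^2)$ weak episodes or more than $K/8$ strong ones.

Under $P_0$, averaged over $a$, the expected numbers of weak and strong episodes are at most $T/n$ and $2T/A$. By Markov's inequality, some $a$ has overflow probability at most $24T/(KA)$ under $P_0$.

For this $a$, draw the final states of the weak and strong episodes in advance, as two lists. Keep their first $N_1=\lfloor K/(8\eta^2)\rfloor$ and $N_2=\lfloor K/8\rfloor$ entries. By orthogonality of the characters, the $\chi^2$-divergence of the mixture law of these entries from the uniform law is
$$\frac{(1+\eta^2)^{N_1}2^{N_2}-1}{|V_a|}\le(2e)^{K/8}2^{-K/2}\le2^{-K/6}\le2^{-10},$$
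where we used $K\ge60$. The two laws can therefore be coupled to disagree with probability at most $1/64$.

Share all other randomness between the two runs. They coincide unless the coupling fails or the run under $P_0$ overflows. With (3), this gives $1/2\le1/64+24T/(KA)$, so $T\ge KA/50$. ∎

### B.2 Learning a known reward

**Relevant models.** Fix $R$. Let $\pi_v$ be optimal for $P_v$, and put
$$G_v=\max_\pi|f^{P_v,R}(\pi)-f^{P_0,R}(\pi)|.$$
The policy $\pi_0$ is $2G_v$-optimal under $P_v$.

Let $\hat r_{s,a}(v)$ be the Fourier coefficients of $y\mapsto r((2,s,a),y)$ under the uniform law. Parseval's identity gives $\sum_v\hat r_{s,a}(v)^2\le1$. For $v\ne0$,
$$G_v\le\frac\eta2|\hat r_{\bot,(i(v),1)}(v)|+\frac{\eta^2}2\,\mathbb E\big[|\hat r_{z,a(v)}(v)|\ \big|\ a(v)\in z\big]+\frac1A\max_a|\hat r_{\star,a}(v)|.$$
Thus $G_v\le\eta$, which settles all accuracies of at least $2\eta$. Squaring, applying Jensen's inequality and summing over $v$ gives
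$$\sum_vG_v^2\le3\Big(\frac{n\eta^2}4+\frac{A\eta^4}4+\frac1A\Big)\le3n\eta^2.$$
Hence $L(\theta)=\{v:G_v>\theta\}$ has at most $3n\eta^2/\theta^2$ elements.

**Algorithm.** Fix $0<\alpha\le\eta$ and $\theta\ge\alpha$, and put $\ell=\lceil\log_2(24n/\alpha^3)\rceil$. An episode *tests* $v\ne0$ if $s_2=\star$, or if $s_2=z\ni a(v)$ and $a_2=a(v)$. The test is passed if $\chi_v(s_3)=1$. The true index always passes. By orthogonality, any other index passes with conditional probability $1/2$.

An index in $L(\alpha)$ is *certified* when it has passed its first $\ell$ tests. The probability that a false index is ever certified is at most $|L(\alpha)|2^{-\ell}\le\alpha/8$.

Give each action in $\{a(v):v\in L(\theta)\}$ a quota of $\ell$ units. Until the first certification, follow $\pi_0$ with one exception: if $s_2=z$ contains an action with unspent quota, play the first such action and spend one of its units. Once some $v$ is certified, play $\pi_v$ from then on.

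**Time to spend the quotas.** If $N$ units remain, then at least $j=\lceil N/\ell\rceil$ actions have unspent quota. The state $s_2$ is a set with probability at least $1/4$. So a unit is spent with probability at least
$$\frac14\big(1-(1-\eta^2)^j\big)\ge\frac14\cdot\frac{j\eta^2}{1+j\eta^2}.$$
If spending is not interrupted, the expected time to finish is at most
$$4\ell\sum_{j=1}^{|L(\theta)|}\Big(1+\frac1{j\eta^2}\Big)\le4\ell\big(|L(\theta)|+\ell\eta^{-2}\big)=:t_\theta.$$

**PAC guarantee.** Take $\theta=\alpha$ and run $\lceil8t_\alpha\rceil$ episodes. Output $\pi_v$ if $v$ was certified, and $\pi_0$ otherwise. If the true index is in $L(\alpha)$, it is certified except with probability $1/8+\alpha/8$. If it is not, then except with probability $\alpha/8$ the output is $\pi_0$, which is $2\alpha$-optimal. Therefore
$$T_{\rm pac}(2\alpha)\le C\ell^2\big(n\eta^2/\alpha^2+\eta^{-2}\big).$$

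**Regret guarantee.** Take $\theta=\max\{\alpha,\eta^{4/3}\}$, and let $v$ be the true index. Deviations from $\pi_0$ that spend quota cost at most $\ell|L(\theta)|$ in expectation. False certification costs at most $\alpha T/8$. The remaining regret is at most $2G_v$ times the expected number of episodes up to the first certification. There are three cases.

- If $G_v\le\alpha$, this is at most $2\alpha T$.
- If $G_v>\theta$, it is at most $2\eta t_\theta\le4\ell|L(\theta)|+8\ell^2/\eta$.
- If $\alpha<G_v\le\theta$, then $\theta^3=\eta^4$. Certification occurs by the $\ell$-th visit to $\star$, so the cost is at most $2\theta\ell A=2\ell n\eta^2/\theta^2$.

It follows that
$$T_{\rm reg}(3\alpha)\le\frac{C\ell^2}\alpha\Big(\frac{n\eta^2}{\theta^2}+\frac1\eta\Big).$$
Using $1/\eta\le1/\alpha$ and rescaling $\alpha$ completes the proof of Theorem 1. ∎

## Appendix C. Proofs for Section 4

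When the reference $\bar P$ is fixed, we write $D_P(\pi)=D_{\rm H}(P(\pi),\bar P(\pi))$.

### C.1 Proof of Proposition 5

We use Tempered Aggregation (CMB, Theorem C.1). Start from the uniform distribution $\mu^1$ on $\mathcal P$, and update $\mu^{t+1}(Q)\propto\mu^t(Q)\sqrt{Q(\pi^t)(o^t)}$. That theorem states that, for adaptively chosen $p^t$ and $\pi^t\sim p^t$, the true model $P^\star$ satisfies
$$\sum_{t=1}^T\mathbb E_{\pi\sim p^t}\mathbb E_{Q\sim\mu^t}D_{\rm H}^2(P^\star(\pi),Q(\pi))\le2\log(4|\mathcal P|)\tag{4}$$
with probability at least $3/4$.

Define $\bar P^t_x=\mathbb E_{Q\sim\mu^t}Q_x$. Let $p^t$ attain the maximum in Definition 4 for $\bar P^t$, choosing it arbitrarily if $\mathcal F$ is empty. Lemma A.2(b), convexity of $D_{\rm H}^2$ and Lemma A.2(c) give
$$D_{\rm H}^2(P^\star(\pi),\bar P^t(\pi))\le8H^2\,\mathbb E_{Q\sim\mu^t}D_{\rm H}^2(P^\star(\pi),Q(\pi)).$$
So each round with $D^\Pi(P^\star,\bar P^t)\ge\varepsilon$ contributes at least $1/(8H^2\tau(\varepsilon))$ to (4).

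If $T>32H^2\tau(\varepsilon)\log(4|\mathcal P|)$, then $P^\star$ is within $\varepsilon$ of more than half of the $\bar P^t$. Output any model in $\mathcal P$ with this property. Two majorities intersect, so the output is within $2\varepsilon$ of $P^\star$. ∎

### C.2 Proof of Proposition 7

Condition 2 of Definition 6 forces $\alpha\le1/2$, so $u\le1$. For $P$ in the support of $\nu$, it also gives
$$\mathbf{SubOpt}_{P,R}(\pi)\ge u(\pi)-D_P(\pi).\tag{5}$$
Let $\mathbb P^P$ and $\bar{\mathbb P}$ be the laws of an algorithm's run under $P$ and $\bar P$.

**PAC learning.** Take a $T$-episode algorithm with accuracy $\alpha/2$ for $R$. Let $F_P$ be the event that its output $p$ is $(\alpha/2)$-optimal for $P$. On $F_P$, inequality (5) gives $\mathbb E_{\pi\sim p}D_P^2(\pi)\ge\alpha^2/4$. Condition 3 and Markov's inequality then yield $\mathbb E_\nu\bar{\mathbb P}(F_P)\le4/(\alpha^2m)$.

Lemma A.1 gives $\mathbb E_\nu D_{\rm H}^2(\mathbb P^P,\bar{\mathbb P})\le8T/m$. By (2),
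$$\frac34\le\mathbb E_\nu\mathbb P^P(F_P)\le\frac8{\alpha^2m}+\frac{16T}m,$$
which proves the first bound.

**Regret.** Take a $T$-episode algorithm with expected regret at most $\alpha T/8$. Let $S\le T$ be the first time at which $\sum_{t\le S}u(\pi^t)\ge\alpha T$. This sum is then at most $\alpha T+1$. Put
$$Z_P=\sum_{t\le S}\frac{D_P^2(\pi^t)}{u(\pi^t)},\qquad F_P=\{Z_P\ge\alpha T/2\}.$$
By (5) and AM-GM, the regret under $P$ is at least $(\alpha T-Z_P)/2$. It exceeds $\alpha T/4$ outside $F_P$ and is always nonnegative, so $\mathbb P^P(F_P)\ge1/2$.

On every run, condition 3 gives $\mathbb E_\nu Z_P\le T/m$. Hence $\mathbb E_\nu\bar{\mathbb P}(F_P)\le2/(\alpha m)$.

The event $F_P$ depends only on the run stopped at $S$. By Lemma A.1 and condition 3, the $\nu$-average squared Hellinger distance between the stopped laws is at most $8(\alpha T+1)/m$. Now (2) gives
$$\frac12\le\frac4{\alpha m}+\frac{16(\alpha T+1)}m.$$
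Since $\alpha\le1/2$, this implies $m\le32\alpha T+24/\alpha$. ∎

### C.3 Proof of Proposition 8

Write $\tau=\tau(\bar P,\varepsilon)$. By the minimax theorem, some $\mu\in\Delta(\mathcal F)$ satisfies $\mathbb E_{P\sim\mu}D_P^2(\pi)\le1/\tau$ for all $\pi$. Below, $P$ ranges over the support of $\mu$. Set
$$N=\Big\lfloor\frac{b^2\tau}{4H^2}\Big\rfloor\ge\frac{b^2\tau}{8H^2},$$
and define
$$\delta_P(x)=D_{\rm TV}(P_x,\bar P_x),\qquad e_P(x)=D_{\rm H}^2(P_x,\bar P_x),\qquad\bar e(x)=N\,\mathbb E_\mu e_P(x).$$
For a function $F$ of $x$, write $\langle\pi,F\rangle=\sum_x\rho^{\bar P,\pi}(x)F(x)$. Lemma A.2(c) gives
$$\langle\pi,\bar e\rangle\le\frac{2HN}\tau\le\frac{b^2}{2H}=:\zeta\quad\text{for all }\pi.\tag{6}$$

**Step 1: the gain available to each model.** Choose $\pi_P$ with $D_{\rm TV}(P(\pi_P),\bar P(\pi_P))\ge\varepsilon$. With the convention $0/0=0$, let
$$\omega_P=\min\{\rho^{P,\pi_P},\rho^{\bar P,\pi_P}\},\qquad w_P=\frac{\sqrt{e_P}}{\sqrt{e_P}+\sqrt{\bar e}},\qquad\beta_P=\sum_x\omega_P\delta_Pw_P.$$
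Pointwise, $w_P\le1$ and $N\,\mathbb E_\mu w_P^2\le1$.

Lemma A.2(a) gives $\sum_x\omega_P\delta_P\ge\varepsilon$, and (6) gives $\sum_x\omega_P\sqrt{\bar e}\le\sqrt{H\zeta}\le b$. Since $\sqrt{e_P}\ge\delta_P$, the Cauchy–Schwarz inequality yields
$$\beta_P\ge\sum_x\frac{\omega_P\delta_P^2}{\delta_P+\sqrt{\bar e}}\ge\frac{(\sum_x\omega_P\delta_P)^2}{\sum_x\omega_P\delta_P+b}\ge\frac{\varepsilon^2}{2b}\ge\zeta.\tag{7}$$
The last two inequalities use $b\ge\varepsilon$ and $b^3\le\varepsilon^2$, respectively.

Where $e_P>\bar e$, we have $w_P\ge1/2$, and hence $e_P\le2\delta_P\le4\delta_Pw_P$. So $e_P\le4\delta_Pw_P+\bar e$ everywhere. By Lemma A.2(b),
$$D_P^2(\pi_P)\le4H(4\beta_P+\zeta)\le20H\beta_P.\tag{8}$$

**Step 2: one test function for many models.** Draw $P_1,\dots,P_N$ independently from $\mu$, together with independent uniform signs $\sigma_1,\dots,\sigma_N$. Abbreviate the subscript $P_i$ by $i$. Let $\phi(y)=\max\{-1,\min\{1,y/3\}\}$, and define
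$$g_0(x,s')=\phi\Big(\sum_{i=1}^N\sigma_iw_i(x)\,{\rm sign}\big(P_{i,x}(s')-\bar P_x(s')\big)\Big),\qquad g(x,s')=g_0(x,s')-\mathbb E_{y\sim\bar P_x}g_0(x,y).$$
Let $\Gamma_i$ be the expectation of $\sum_hg(x_h,s_{h+1})$ under $P_i(\pi_i)$. We claim that
$$\Pr(\Gamma_i\ge\beta_i/3)\ge1/8.\tag{9}$$

Condition on $P_i$, and let $Z(x,s')$ be the argument of $\phi$ with its $i$-th term removed. Then $\mathbb EZ^2\le1$, so $\Pr(|Z|>2)\le1/4$ at each $(x,s')$. Let $\Gamma_i^\pm$ be the values of $\Gamma_i$ at $\sigma_i=\pm1$. Since $\phi$ is nondecreasing and is linear on $[-3,3]$,
$$\begin{aligned}\Gamma_i^+-\Gamma_i^-&=\sum_{x,s'}\rho^{P_i,\pi_i}(x)\,|P_{i,x}(s')-\bar P_x(s')|\,\big[\phi(Z+w_i)-\phi(Z-w_i)\big]\\&\ge\frac23\sum_{x,s'}\omega_i(x)\,|P_{i,x}(s')-\bar P_x(s')|\,w_i(x)\,\mathbf 1\{|Z|\le2\}.\end{aligned}$$
Without the indicator, the last expression equals $4\beta_i/3$. The indicator removes at most a quarter of this in expectation. By Markov's inequality, $\Gamma_i^+-\Gamma_i^-\ge2\beta_i/3$ with probability at least $1/2$.

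On that event, one of $|\Gamma_i^\pm|$ is at least $\beta_i/3$. As $\sigma_i$ is independent of $\Gamma_i^\pm$, we get $\Pr(|\Gamma_i|\ge\beta_i/3)\ge1/4$. Flipping all signs negates $\Gamma_i$, which proves (9).

**Step 3: charging for information.** Put $\Sigma(x)=\sum_ie_i(x)$ and $\psi=\min\{1,\Sigma\}$. Define the reward $R$ by
$$r(x,s')=\frac1H\Big(\frac12+\frac{g(x,s')}8-\frac{\psi(x)}{10^4H^2}\Big)\in\Big[0,\frac1H\Big].$$
Since $g$ is centered under $\bar P$,
$$u(\pi)=\alpha+\frac{\langle\pi,\psi\rangle}{10^4H^3}.\tag{10}$$
This gives condition 1 of Definition 6.

Let $\Psi_i$ be the expectation of $\sum_h\psi(x_h)$ under $P_i(\pi_i)$. By (2) and Lemma A.2(c),
$$\Psi_i\le2\langle\pi_i,\Sigma\rangle+2HD_i^2(\pi_i)\le6HD_i^2(\pi_i)+2\Big\langle\pi_i,\sum_{j\ne i}e_j\Big\rangle.$$
Given $P_i$, the last inner product has mean at most $\zeta\le\beta_i$. It is therefore at most $16\beta_i$ with probability at least $15/16$. In that case, (8) gives $\Psi_i\le152H^2\beta_i$.

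Call $i$ *good* if both $\Gamma_i\ge\beta_i/3$ and $\Psi_i\le152H^2\beta_i$. By (9), each index is good with probability at least $1/16$. For a good index, (7) gives
$$f^{P_i,R}(\pi_i)-\frac12\ge\frac{\beta_i}H\Big(\frac1{24}-\frac{152}{10^4}\Big)\ge\frac{\beta_i}{48H}\ge\alpha.\tag{11}$$

**Step 4: controlling all policies at once.** A policy may depend on the sampled models, so we need a bound that is uniform over $\Pi$. Let $W=(\Sigma-2\bar e-2\kappa)_+$. Considering $\Sigma\le1$ and $\Sigma>1$ separately, and using $\kappa\ge1/2$, we have
$$\Sigma\le2\bar e+2\kappa\psi+W.\tag{12}$$

The inequality $\exp(y/2)\le1+y$ on $[0,2]$ gives $\mathbb E\exp(\Sigma(x)/2)\le\exp(\bar e(x))$. Since $y_+\le\exp(y/2)$ for all real $y$, it follows that $\mathbb EW(x)\le\exp(-\kappa)$. Under $\bar P$, every policy's occupancy is at most $A^H$ times that of the uniformly random policy. Therefore
$$\mathbb E\max_\pi\langle\pi,W\rangle\le HA^H\exp(-\kappa)=\varepsilon^2.$$

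**Step 5: fixing the sample.** The expected number of good indices is at least $N/16$. So there are at least $N/32$ of them with probability at least $1/32$. Also, $\max_\pi\langle\pi,W\rangle>64\varepsilon^2$ with probability at most $1/64$. Fix an outcome with at least $N/32$ good indices and $\max_\pi\langle\pi,W\rangle\le64\varepsilon^2$.

Let $\nu$ be the law of $P_i$ for a uniformly chosen good index. Condition 2 follows from (11). For condition 3, Lemma A.2(b), (6) and (12) give
$$\mathbb E_\nu D_P^2(\pi)\le\frac{128H}N\langle\pi,\Sigma\rangle\le\frac{128H}N\big(2\zeta+64\varepsilon^2+2\kappa\langle\pi,\psi\rangle\big)\le\frac{C\kappa H^4}N\,u(\pi).$$
The last step uses (10), $\zeta\le48H\alpha$ and $\varepsilon^2\le96H\alpha$. We may therefore take $m=N/(C\kappa H^4)$. ∎

### C.4 Proof of Theorem 2

Put $\varepsilon'=\varepsilon/2$ and fix $\bar P$. Apply Proposition 8 at accuracy $\varepsilon'$, followed by Proposition 7. The choice $b=\varepsilon'$ has $\alpha=\varepsilon'/(96H)$ and gives
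$$\tau(\bar P,\varepsilon')\le C\kappa H^6\min\big\{\varepsilon^{-2}\,\overline T_{\rm pac}(c_H\varepsilon),\ \varepsilon^{-1}\,\overline T_{\rm reg}(c_H\varepsilon)\big\}.$$
The choice $b=\varepsilon'^{2/3}$ has $\alpha=\varepsilon'^{4/3}/(96H)$ and gives
$$\tau(\bar P,\varepsilon')\le C\kappa H^6\,\overline T_{\rm reg}(c_H\varepsilon^{4/3}).$$
Here we used that both sample complexities are nonincreasing in their argument.

If the hypothesis of Proposition 8 fails, then $\tau(\bar P,\varepsilon')<16H^2/\varepsilon^2$. The same bounds then hold because $\overline T_{\mathsf G}(\alpha)\ge\alpha^{-2}$. Finally, take the supremum over $\bar P$, apply Proposition 5, and use $\kappa\le CH\log(A/\varepsilon)$. ∎

### C.5 Proof of Corollary 3

Part 1 follows by substituting the hypothesis into Theorem 2 and using (1).

For part 2, apply Theorem 1 with $k=\lfloor1/(40\varepsilon)\rfloor$ and $n=\lceil2d\eta^{2-q_{\mathsf G}}\rceil$. Then $\eta\in[40\varepsilon,80\varepsilon]$, and the bounds on $A$ and $T_{\rm rf}(\varepsilon)$ follow.

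Only $\alpha<2\eta$ needs checking. In this range, $\log(n/\alpha)\le C_q\log(d/\alpha)$ and $\alpha^{-2}\le d\alpha^{-q}$. For $\mathsf G={\rm pac}$, the remaining term satisfies
$$n\eta^2/\alpha^2\le3d\eta^{2-q}\alpha^{-2}\le C_q\,d\alpha^{-q}.$$
For $\mathsf G={\rm reg}$, it suffices to bound
$$\frac{\eta^{4-q_{\rm reg}}\,\alpha^{q-1}}{\max\{\alpha,\eta^{4/3}\}^2}$$
by $C_q$. This function of $\alpha$ is increasing on $(0,\eta^{4/3}]$ and monotone on $[\eta^{4/3},2\eta]$. Its values at $\eta^{4/3}$ and $2\eta$ are $\eta^{4q/3-q_{\rm reg}}$ and $2^{q-3}\eta^{q+1-q_{\rm reg}}$. Both exponents of $\eta$ are nonnegative. ∎

## Appendix D. Proofs for Section 5

Let $V=\mathbb F_2^{H-1}$. The first $H-1$ actions select a leaf $v\in V$ of a binary tree. The last transition leads to a state $y\in V$, whatever the last action. Under $P_0$, this state is uniform. Under $P_w$, for $w\ne0$, it has density $1+\chi_w$ at the leaf $w$ and is uniform at all other leaves.

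**Regret.** Fix a state-action reward, and use the best last action at each leaf. Under $P_w$, the value of leaf $v$ is $f_0(v)+\mathbf 1\{v=w\}\Delta_w$. Here $f_0$ is the value under $P_0$, $\Delta_0=0$, and $\Delta_w$ is the $w$-th Fourier coefficient of the terminal reward $r'$. In particular, $\sum_w\Delta_w^2\le1$.

A visit to $v\ne0$ *refutes* $v$ if $\chi_v(y)=-1$. This never happens for the true index, and it has probability $1/2$ for any other index.

Let $v_0$ maximize $f_0$. If $v_0\ne0$, first visit it $\lceil\log_2T\rceil$ times. If it is not refuted, act optimally for $P_{v_0}$ from then on. Including the risk of a false commitment, this phase costs at most $\log_2T+2$.

Otherwise, list the leaves with $f_0(v)+\Delta_v>f_0(v_0)$ in decreasing order of $f_0(v)+\Delta_v$. Visit each until it is refuted, and play $v_0$ if the list runs out. If the true index is on the list, it is never passed. So a visit to a false listed leaf $v$ costs at most $\Delta_v$, and all other visits in this phase cost nothing.

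Each false listed leaf is visited at most twice in expectation, and only the first $T$ entries can be reached. By Cauchy–Schwarz, this phase costs at most $2\sqrt T$. The total is at most $2\sqrt T+\log_2T+2\le6\sqrt T$.

**Reward-free learning.** For $w\ne0$, let
$$R_w=\tfrac14(1+\chi_w(y))+\tfrac18\,\mathbf 1\{v\ne w\}.$$
Leaf $w$ is better than every other leaf by $1/8$ under $P_w$, and worse by $1/8$ under $P_0$. As in Appendix B.1, a reward-free algorithm with accuracy $1/20$ forces the laws of its run under $P_0$ and each $P_w$ to be at total variation distance at least $1/2$.

These runs can be coupled until the first visit to $w$. Under $P_0$, some $w\ne0$ is visited with probability at most $T/(|V|-1)$. Hence $T\ge(|V|-1)/2\ge2^{H-3}$. ∎
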